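# Minimum-Norm Fixed Points of Continuous Pseudocontractive Mappings in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonempty closed convex subset of a Hadamard space with base point $o$, and let $T:K\to K$ be pseudocontractive in the sense of Alexandrov angles. If $T$ is continuous along geodesics, the equation $y_t=\beta P_K[(1-t)y_t\oplus to]\oplus(1-\beta)Ty_t$ has a unique solution for all $\beta,t\in(0,1)$. As $t\to0^+$, the solution converges strongly to the fixed point nearest to $o$ if $T$ has fixed points, and it leaves every bounded set otherwise. If $T$ is continuous and has a fixed point, an explicit iteration with backtracking converges strongly to the same point, without any Lipschitz or boundedness assumption. If $T$ is also Lipschitz, the residual is $O(1/n)$ after $O(n\log n)$ evaluations of $T$. No local compactness, separability, smoothness, lower curvature bound, or range condition is assumed.

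## 1. Introduction

Let $(X,d)$ be a *Hadamard space*, that is, a complete CAT(0) space (see [1, 2]). Hilbert spaces, Hadamard manifolds, and complete $\mathbb R$-trees are examples. We write $(1-\lambda)x\oplus\lambda y$ for the point of the geodesic $[x,y]$ at distance $\lambda d(x,y)$ from $x$. With $\angle_x$ denoting the Alexandrov angle, put

$$\langle a,b\rangle_x:=d(x,a)\,d(x,b)\cos\angle_x(a,b),\tag{1.1}$$

with the value $0$ if $a=x$ or $b=x$. In a Hilbert space, this is $\langle a-x,b-x\rangle$.

Let $K\subset X$ be nonempty, closed, and convex. We call $T:K\to K$ *pseudocontractive* if

$$\langle Tx,y\rangle_x+\langle Ty,x\rangle_y\ge0,\quad\forall x,y\in K.\tag{1.2}$$

We call $T$ *continuous along geodesics* if its restriction to each geodesic segment in $K$ is continuous. The set of fixed points of $T$ is denoted by $F(T)$.

In a Hilbert space, (1.2) is the usual inequality $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$. Transferring that inequality to $X$ by the quasilinearization of Berg and Nikolaev [3] gives instead

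$$d(Tx,y)^2+d(Ty,x)^2-d(Tx,x)^2-d(Ty,y)^2\le2d(x,y)^2.\tag{1.3}$$

Nonexpansive mappings satisfy (1.3) by (2.3) below, and (1.3) implies (1.2) by Lemma 2.2(i). Condition (1.2) is strictly weaker (Example 4.2). On a Hadamard manifold, it says that the vector field $x\mapsto-\exp_x^{-1}Tx$ is monotone (compare [4]).

Fix a base point $o\in X$, not necessarily in $K$, and write $|x|:=d(o,x)$. The *minimum-norm fixed point problem* asks for

$$x^*\in F(T)\quad\text{with}\quad|x^*|=\min\{|x|:x\in F(T)\}.\tag{1.4}$$

In linear spaces, the implicit approach goes back to Browder [5]. Morales and Jung [6] developed it for continuous pseudocontractions. Explicit regularized schemes are due to Bruck [7], Nevanlinna [8], and Chidume and Zegeye [9], among others. Yang et al. [10] treated (1.4) for nonexpansive mappings whose domain need not contain the origin. Zegeye, Shahzad, and Alghamdi then obtained the following two results.

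**Theorem ZSA1** (see [11, Theorem 3.1]). *Suppose that $X$ is a Hilbert space, $o=0$, and $T:K\to K$ is a continuous pseudocontraction with a fixed point. For $\beta,t\in(0,1)$, the equation $y_t=\beta P_K[(1-t)y_t]+(1-\beta)Ty_t$ is solvable in $K$, and $y_t\to x^*$ as $t\to0^+$.*

**Theorem ZSA2** (see [11, Theorem 3.6]). *Suppose in addition that $T$ is Lipschitz. Let $\lambda_n,\theta_n,t_n\in(0,1]$ satisfy*

$$t_n\to0,\quad\lambda_n(1+\theta_n)\le1,\quad\sum\lambda_n\theta_nt_n=\infty,\quad\lambda_n=o(\theta_nt_n),\tag{1.5}$$

*as well as $\theta_n\downarrow0$, $\theta_{n-1}-\theta_n=o(\lambda_n\theta_n^2t_n^2)$, and $t_{n-1}-t_n=o(\lambda_n\theta_nt_n^2)$. Then, for any $x_1\in K$, the iterates*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\big(x_n-P_K[(1-t_n)x_n]\big)\tag{1.6}$$

*converge strongly to $x^*$.*

Other Hilbert space schemes for (1.4) were given by Yao et al. [12] and, for generalized Lipschitz mappings, by Zhou et al. [13]. For Lipschitz monotone operators, anchored methods reduce the residual at the rate $1/n$. This was shown up to a logarithm in [14] and without it in [15]; see [16] for strong convergence.

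In general Hadamard spaces, the nonexpansive case is well understood. Kirk [17] proved convergence of Browder's path, Saejung [18] treated Halpern's iteration, and residual rates of order $1/n$ are known [19]. Resolvents of monotone fields have been studied on finite-dimensional Hadamard manifolds [4], with applications to continuous pseudocontractions, and on Hilbert manifolds [20].

Without a smooth structure, the theory of Chaipunya, Kohsaka, and Kumam [21, 22] takes the existence of resolvents as a hypothesis, called the surjectivity or range condition. This condition is known for convex functions and saddle functions [21, 23]. Chaipunya [24] showed that it does not follow from maximal monotonicity in general. He proved it for everywhere defined maximal monotone fields on proper spaces with flat tangent cones and convex half-spaces.

This leads to two questions. *Do Theorems ZSA1 and ZSA2 hold in every Hadamard space, with no range condition? Can an explicit method dispense with the Lipschitz condition in that generality?*

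The linear proofs do not carry over. The pairing (1.1) is not additive. The sets $\{z:\langle a,z\rangle_x\ge0\}$ need not be convex, which obstructs the usual weak compactness argument. Moreover, geodesics may branch, so the initial direction of an explicit step does not determine its effect up to a uniform second-order error.

In this paper, we answer both questions affirmatively. Theorem 3.2 extends Theorem ZSA1 to all Hadamard spaces and to pseudocontractions that are only continuous along geodesics. Theorem 3.6 gives an explicit method for every continuous pseudocontraction with a fixed point. In the Lipschitz case, it also gives a residual bound that is independent of the space. Theorem 3.7 extends Theorem ZSA2 under weaker conditions on the parameters.

Several tools are borrowed. The existence proof combines asymptotic centers, as used in [17], with Minty's device [25] and the KKM lemma, a version of which is also used in [24]. The double induction in Lemma 3.5 is adapted from Kobayashi [26]. Inexact resolvents inside an anchored iteration appear in [14].

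## 2. Preliminaries

Throughout, $X$, $o$, and $K$ are as above, and $r(x):=d(x,Tx)$. Strong convergence means convergence in the metric.

**Lemma 2.1** (see [1, 2]). *For all points of $X$ and all $\lambda\in[0,1]$,*

$$d((1-\lambda)x\oplus\lambda y,z)^2\le(1-\lambda)d(x,z)^2+\lambda d(y,z)^2-\lambda(1-\lambda)d(x,y)^2,\tag{2.1}$$

$$d((1-\lambda)x\oplus\lambda y,(1-\lambda)x'\oplus\lambda y')\le(1-\lambda)d(x,x')+\lambda d(y,y'),\tag{2.2}$$

$$d(a,y)^2+d(b,x)^2-d(a,x)^2-d(b,y)^2\le2d(a,b)d(x,y).\tag{2.3}$$

*The nearest point projection $P_K$ is well defined and nonexpansive. The fixed point set of a nonexpansive self-mapping of $K$ is closed and convex.*

**Lemma 2.2.** *The pairing (1.1) is symmetric in $a$ and $b$ and has the following properties.*

(i) $2\langle a,b\rangle_x\ge d(x,a)^2+d(x,b)^2-d(a,b)^2$.

(ii) $|\langle a,b\rangle_x-\langle a',b\rangle_x|\le d(a,a')\,d(x,b)$.

(iii) *If $\lambda_i\ge0$ and $x$ minimizes $\sum_{i=1}^m\lambda_id(\cdot,a_i)^2$ on a convex set $C$, then $\sum_i\lambda_i\langle a_i,b\rangle_x\le0$ for all $b\in C$.*

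(iv) *The point $x=(1-\lambda)a\oplus\lambda a'$ minimizes $(1-\lambda)d(\cdot,a)^2+\lambda d(\cdot,a')^2$ on $X$. Hence $(1-\lambda)\langle a,b\rangle_x+\lambda\langle a',b\rangle_x\le0$ for all $b\in X$.*

*Proof.* Part (i) holds because an angle does not exceed its comparison angle. The first variation formula [1, II.3.6] states that

$$\langle a,b\rangle_x=\lim_{s\to0^+}\frac{d(x,a)^2-d((1-s)x\oplus sb,a)^2}{2s}.$$

This gives (iii) and, together with (2.3), gives (ii). By (2.1), the function in (iv) is at least $\lambda(1-\lambda)d(a,a')^2$, which is its value at $x$. □

**Lemma 2.3** (compare [2]). *Let $C\subset X$ be nonempty, closed, and convex. Let $\varphi:C\to[0,\infty)$ be continuous and satisfy*

$$\varphi((1-\lambda)x\oplus\lambda y)\le(1-\lambda)\varphi(x)+\lambda\varphi(y)-\lambda(1-\lambda)d(x,y)^2$$

*for $x,y\in C$ and $\lambda\in[0,1]$. Then $\varphi$ has a unique minimizer $p$, and $\varphi(x)\ge\varphi(p)+d(x,p)^2$ for all $x\in C$.*

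*Proof.* The case $\lambda=1/2$ shows that minimizing sequences are Cauchy, so a minimizer $p$ exists. Apply the hypothesis to $p$ and $x$, bound the left side below by $\varphi(p)$, divide by $\lambda$, and let $\lambda\to0$. □

By (2.1), this lemma applies to convex combinations of the functions $d(\cdot,z)^2$. It also applies to their upper limits and ultrafilter limits, as $z$ ranges over a bounded set.

**Lemma 2.4** (see [27]). *Let $E_1,\dots,E_m$ be closed subsets of $\Delta=\{\lambda\in[0,1]^m:\sum\lambda_i=1\}$. If each $\lambda\in\Delta$ belongs to some $E_i$ with $\lambda_i>0$, then $\bigcap_iE_i\ne\emptyset$.*

**Lemma 2.5** (see [28]). *Let $b_n\ge0$, $\mu_n\in(0,1]$, and $\sum\mu_n=\infty$. If $b_{n+1}\le(1-\mu_n)b_n+o(\mu_n)$, then $b_n\to0$.*

For $x\in K$ and $a,t\in[0,1]$, define

$$S_tx:=P_K[(1-t)x\oplus to],\qquad W_{a,t}x:=(1-a)x\oplus aS_tx.$$

By Lemma 2.1, $S_t$ is $(1-t)$-Lipschitz, $S_0x=x$, and $d(S_tx,S_{t'}x)\le|t-t'|\,|x|$. Consequently,

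$$d(W_{a,t}x,W_{a,t}x')\le(1-at)d(x,x'),\qquad d(W_{a,t}x,x)\le at|x|.\tag{2.4}$$

For $h>0$ and $w,v\in K$, put

$$m_h(w,v):=\tfrac1{1+h}w\oplus\tfrac h{1+h}v.$$

We call $x$ an *$(h,\delta)$-step from $w\in K$* if $x=m_h(w,v)$ for some $v\in K$ with $d(v,Tx)\le\delta$. The next lemma estimates a step through the angles at its endpoint, which avoids the difficulty caused by branching.

**Lemma 2.6.** *Let $T:K\to K$ be pseudocontractive. Let $x$ be an $(h,\delta)$-step from $w$, and let $x'$ be a $(k,\delta')$-step from $w'$. Then*

(i) $r(x)\le d(w,x)/h+\delta$;

(ii) $d(x,z)\le d(w,z)+h(r(z)+\delta)$ *for all $z\in K$;*

(iii) $(h+k)d(x,x')\le k\,d(w,x')+h\,d(x,w')+hk(\delta+\delta')$;

(iv) *if $h=k$, then* $d(x,x')\le d(w,w')+h(\delta+\delta')$.

*Proof.* Write $x=m_h(w,v)$ with $d(v,Tx)\le\delta$. Part (i) follows from $d(x,v)=d(w,x)/h$.

Let $z\in K$ and $D=d(x,z)$. Lemma 2.2(iv) gives $\langle w,z\rangle_x+h\langle v,z\rangle_x\le0$. Using Lemma 2.2(ii) twice, with $\langle z,z\rangle_x=D^2$, we obtain

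$$D\big(D-d(w,z)\big)\le\langle w,z\rangle_x\le-h\langle Tx,z\rangle_x+h\delta D.\tag{2.5}$$

Since $-\langle Tx,z\rangle_x\le\langle Tz,x\rangle_z\le r(z)D$, part (ii) follows.

Now take $z=x'$. The second inequality in (2.5), its counterpart for $x'$, and (1.2) give

$$\frac1h\langle w,x'\rangle_x+\frac1k\langle w',x\rangle_{x'}\le(\delta+\delta')D.\tag{2.6}$$

Applying the first inequality in (2.5) to both terms proves (iii). Finally, Lemma 2.2(i) and (2.3) give

$$\langle w,x'\rangle_x+\langle w',x\rangle_{x'}\ge D^2-D\,d(w,w').$$

Together with (2.6), this proves (iv). □

## 3. Main Results

We first show that the range condition holds automatically.

**Proposition 3.1.** *Let $T:K\to K$ be pseudocontractive and continuous along geodesics. For every $u\in K$ and $h>0$, exactly one point $J_hu\in K$ satisfies*

$$J_hu=m_h(u,TJ_hu).\tag{3.1}$$

*The mapping $J_h$ is nonexpansive and $F(J_h)=F(T)$. In particular, $F(T)$ is closed and convex.*

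*Proof.* Uniqueness and nonexpansiveness follow from Lemma 2.6(iv). Also, $u=m_h(u,Tu)$ holds exactly when $u=Tu$. It remains to prove existence. For $y\in K$, let

$$C_y:=\{z\in K:\ d(z,u)^2+d(z,y)^2-d(y,u)^2\le2h\langle Ty,z\rangle_y\}.\tag{3.2}$$

These sets are closed by Lemma 2.2(ii). The set $C_u$ is bounded, since $z\in C_u$ implies $d(z,u)\le h\,r(u)$.

*Step 1. The sets $C_y$ have the finite intersection property.* Let $y_1,\dots,y_m\in K$. For $\lambda\in\Delta$, let $b(\lambda)$ minimize $\sum_i\lambda_id(\cdot,y_i)^2$ on $K$. Lemma 2.3 gives $d(b(\lambda),y_1)\le\max_id(y_i,y_1)$ and

$$2d(b(\lambda),b(\mu))^2\le\sum_i(\lambda_i-\mu_i)\big[d(b(\mu),y_i)^2-d(b(\lambda),y_i)^2\big].$$

Thus $b$ is continuous. For $z=b(\lambda)$, Lemma 2.2(i), (iii) and (1.2) yield

$$\begin{aligned}\sum_i\lambda_i\big[d(z,u)^2+d(z,y_i)^2-d(y_i,u)^2\big]&\le2\sum_i\lambda_i\langle y_i,u\rangle_z\le0\\&\le-2h\sum_i\lambda_i\langle y_i,Tz\rangle_z\le2h\sum_i\lambda_i\langle Ty_i,z\rangle_{y_i}.\end{aligned}$$

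Hence $b(\lambda)\in C_{y_i}$ for some $i$ with $\lambda_i>0$. Lemma 2.4, applied to $E_i=b^{-1}(C_{y_i})$, shows that $\bigcap_iC_{y_i}\neq\emptyset$.

*Step 2. All the sets $C_y$ have a common point.* By Step 1, some ultrafilter $\mathcal U$ on $K$ contains every $C_y$. Since $C_u$ is bounded, the function

$$\varphi(x):=\lim_{z,\,\mathcal U}d(x,z)^2$$

is finite and satisfies the hypotheses of Lemma 2.3. Let $p$ be its minimizer on $K$.

For $s\in(0,1)$, put $y=(1-s)p\oplus sTp$. By Lemma 2.2(iv) and (i), every $z\in K$ satisfies

$$2s\langle Tp,z\rangle_y\le-2(1-s)\langle p,z\rangle_y\le(1-s)\big[d(p,z)^2-d(y,z)^2\big].$$

Because $\varphi(p)\le\varphi(y)$, it follows that $\lim_{z,\,\mathcal U}\langle Tp,z\rangle_y\le0$. Now pass to the limit along $\mathcal U$ in the inequality defining $C_y$. Using Lemma 2.2(ii) to replace $Ty$ by $Tp$, we get

$$\varphi(u)+\varphi(y)-d(y,u)^2\le2h\,d(Ty,Tp)\sqrt{\varphi(y)}.$$

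Let $s\to0$. Continuity of $T$ on $[p,Tp]$ gives $\varphi(u)+\varphi(p)\le d(p,u)^2$. On the other hand, $\varphi(u)\ge\varphi(p)+d(p,u)^2$ by Lemma 2.3. Therefore $\varphi(p)=0$. This means that $\mathcal U$ converges to $p$ in the metric, so $p$ belongs to each closed set $C_y$.

*Step 3. The point $p$ solves (3.1).* Put $q=m_h(u,Tp)$, and now let $y=(1-s)p\oplus sq$ with $s\in(0,1)$. By (2.1), the relation $p\in C_y$, and Lemma 2.2(ii),

$$\begin{aligned}s\big[d(p,u)^2+d(p,q)^2-d(q,u)^2\big]&\le d(p,u)^2+d(p,y)^2-d(y,u)^2\\&\le2h\langle Tp,p\rangle_y+2hs\,d(Ty,Tp)\,d(p,q).\end{aligned}$$

By Lemma 2.2(iv) and (i),

$$2(1-s)\langle Tp,p\rangle_y\le-2s\langle Tp,q\rangle_y\le s\big[d(q,Tp)^2-d(y,q)^2-d(y,Tp)^2\big].$$

Combine these inequalities, divide by $s$, and let $s\to0$, using continuity of $T$ on $[p,q]$. With $g:=d(\cdot,u)^2+h\,d(\cdot,Tp)^2$, the result is

$$g(p)+(1+h)d(p,q)^2\le g(q).$$

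Since $q$ minimizes $g$ by Lemma 2.2(iv), we conclude that $p=q$. □

**Theorem 3.2.** *Let $K$ be a nonempty closed convex subset of a Hadamard space with base point $o$. Let $T:K\to K$ be pseudocontractive and continuous along geodesics. For $\beta\in(0,1)$ and $t\in(0,1]$, the equation*

$$y_t=\beta P_K[(1-t)y_t\oplus to]\oplus(1-\beta)Ty_t\tag{3.3}$$

*has exactly one solution in $K$. As $t\to0^+$, we have $r(y_t)\to\inf_Kr$, and the following hold.*

(a) *If $F(T)\ne\emptyset$, then $y_t$ converges strongly to the minimum-norm fixed point $x^*=P_{F(T)}o$.*

(b) *If $F(T)=\emptyset$, then $|y_t|\to\infty$.*

*The same limits hold along any sequence of parameters $(\beta_n,t_n)$ with $t_n\to0$ and $\sup\beta_n<1$.*

*Proof.* Put $\theta=\beta/(1-\beta)$. Equation (3.3) says that $y=J_{1/\theta}S_ty$. By Proposition 3.1, $J_{1/\theta}S_t$ is a $(1-t)$-contraction of $K$, so there is a unique solution $y$.

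For $z\in K$, Lemma 2.6(ii) and the nonexpansiveness of $P_K$ give

$$d(y,z)\le d((1-t)y\oplus to,z)+r(z)/\theta.\tag{3.4}$$

By (2.2), this implies $\theta t\,d(y,z)\le\theta t|z|+r(z)$. Therefore

$$r(y)=\theta\,d(y,S_ty)\le\theta t|y|\le2\theta t|z|+r(z).\tag{3.5}$$

Let $y_n$ correspond to parameters $(\beta_n,t_n)$ as in the statement. Then $\theta_nt_n\to0$, so (3.5) gives $r(y_n)\to\inf_Kr$.

We claim that if $\ell:=\liminf|y_n|$ is finite, then $T$ has a fixed point $q$ with $|q|\le\ell$. To see this, pass to a subsequence with $|y_n|\to\ell$. Along it, Lemma 2.6(ii) and (3.5) give

$$d(J_1y_n,y_n)\le r(y_n)\le\theta_nt_n|y_n|\to0.$$

Let $q$ be the unique minimizer on $X$ of $\psi:=\limsup_nd(\cdot,y_n)^2$. Since $\psi(P_Kq)\le\psi(q)$, we have $q\in K$. Since $J_1$ is nonexpansive, we also have $\psi(J_1q)\le\psi(q)$, so $q\in F(J_1)=F(T)$. Lemma 2.3 gives $|q|^2\le\psi(o)=\ell^2$. This proves the claim, and with it (b).

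Now suppose that $F(T)\ne\emptyset$. Take $z=x^*$ in (3.4), square, and apply (2.1). After division by $t_n$, we obtain

$$d(y_n,x^*)^2+(1-t_n)|y_n|^2\le|x^*|^2.\tag{3.6}$$

Thus $\{y_n\}$ is bounded, and the claim gives $\liminf|y_n|\ge|x^*|$. By (3.6), $y_n\to x^*$. □

**Corollary 3.3.** *Let $K$ be a nonempty bounded closed convex subset of a Hadamard space. Every pseudocontraction $T:K\to K$ that is continuous along geodesics has a fixed point.*

*Proof.* The conclusion of Theorem 3.2(b) is impossible in a bounded set. □

From now on, $y(\theta,t)$ denotes the solution of (3.3) with $\beta=\theta/(1+\theta)$. Both of our explicit methods follow this point by means of the next estimate.

**Proposition 3.4.** *Let $T$ be as in Theorem 3.2. Let $h,\theta>0$ with $h\theta\le1$, let $t\in(0,1]$, and put $y=y(\theta,t)$. Then $y=J_hW_{h\theta,t}y$. If $x\in K$ and $x'$ is an $(h,\delta)$-step from $W_{h\theta,t}x$, then*

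$$d(x',y)\le(1-h\theta t)\,d(x,y)+h\delta.\tag{3.7}$$

*Proof.* The point $y$ lies on $[S_ty,Ty]$, and $w:=W_{h\theta,t}y$ lies on $[S_ty,y]$. Hence $y\in[w,Ty]$. Moreover, $d(w,y)=h\theta\,d(y,S_ty)=h\,d(y,Ty)$. So $y=m_h(w,Ty)$, that is, $y=J_hw$. Inequality (3.7) now follows from Lemma 2.6(iv) and (2.4). □

We now define the explicit iteration for a continuous pseudocontraction $T$. Choose $x_0\in K$ and set $h_0=1$. The indices $n\ge1$ are divided into consecutive *blocks*. In block $k=1,2,\dots$ we use $t_n=2^{-k}$. A block ends as soon as the sum of $h_nt_n$ over its indices is at least $3$.

Step $n$ starts with $t=t_n$ and $h=h_{n-1}$, and proceeds as follows.

1. *Trial.* Set $w=W_{h,t}x_{n-1}$ and $z_0=x_{n-1}$. For $j=1,2,\dots$, compute
$$z_j=m_h(w,Tz_{j-1}),\qquad\delta_j=d(Tz_j,Tz_{j-1}).\tag{3.8}$$
Stop at the first $j$ for which $\delta_j\le t^2$, or for which $j\ge2$ and $\delta_j>\delta_{j-1}/2$.
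2. *Decision.* If $\delta_j\le t^2$, accept the trial and set $x_n=z_j$, $h_n=h$, and $w_n=w$. Otherwise, replace $h$ by $h/2$ and make a new trial.

The method uses only values of $T$, the projection $P_K$, and points on geodesics between known points.

**Lemma 3.5.** *Let $T:K\to K$ be a continuous pseudocontraction. Each step of the above iteration needs finitely many evaluations of $T$. If $\{x_n\}$ is bounded, then every block is finite.*

*Proof.* An infinite trial would satisfy $t^2<\delta_j\le2^{1-j}\delta_1$ for all $j$, which is impossible. By (2.2) and (2.4), each trial satisfies

$$d(z_1,x_{n-1})\le h\big(t|x_{n-1}|+r(x_{n-1})\big).\tag{3.9}$$

By continuity, $\delta_1\le t^2$ once $h$ is small enough, so each step terminates. By construction, $x_n$ is an $(h_n,t_n^2)$-step from $w_n$.

Suppose that $M:=1+\sup|x_n|$ is finite and that some block is infinite. Then $t_n$ is eventually a constant $t$, and $\tau_n:=\sum_{i=1}^nh_i$ has a finite limit $\tau$. By (2.4), $d(w_n,x_{n-1})+h_nt_n^2\le Mh_n$. Lemma 2.6(ii), (iii) therefore give, for $i,j,m\ge1$,

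$$d(x_i,x_m)\le d(x_{i-1},x_m)+h_i\big(r(x_m)+M\big),\tag{3.10}$$

$$(h_i+h_j)d(x_i,x_j)\le h_jd(x_{i-1},x_j)+h_id(x_i,x_{j-1})+2Mh_ih_j.\tag{3.11}$$

Fix $m$. We show by induction on $i+j$ that

$$d(x_i,x_j)\le B_{ij}:=(\tau_i-\tau_j)r(x_m)+M(\tau_i+\tau_j-2\tau_m),\quad i\ge j\ge m.\tag{3.12}$$

The case $i=j$ is trivial, and the case $j=m$ follows by summing (3.10). For $i>j>m$, use (3.11), the induction hypothesis, and the identity

$$h_jB_{i-1,j}+h_iB_{i,j-1}+2Mh_ih_j=(h_i+h_j)B_{ij}.$$

By (3.12), $\limsup_{i,j\to\infty}d(x_i,x_j)\le2M(\tau-\tau_m)$ for every $m$. Hence $x_n$ converges to some $\bar x\in K$, and $\{r(x_n)\}$ is bounded by continuity.

The first trial of step $n$ uses $h=h_{n-1}$, which tends to $0$. By (3.9), its point $z_1$ tends to $\bar x$, so its value $\delta_1$ tends to $0$. This trial is therefore accepted for all large $n$. Then $h_n$ is eventually a positive constant, which contradicts $\tau<\infty$. □

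**Theorem 3.6.** *Let $K$ be a nonempty closed convex subset of a Hadamard space with base point $o$. Let $T:K\to K$ be a continuous pseudocontraction, and let $\{x_n\}$ be generated by the above iteration from any $x_0\in K$.*

(a) *The sequence $\{x_n\}$ is bounded if and only if $F(T)\ne\emptyset$. In that case, it converges strongly to the minimum-norm fixed point $x^*$.*

(b) *Suppose that $F(T)\neq\emptyset$ and that $T$ is $L$-Lipschitz. Put $\Lambda=1+L$ and $R=\max\{d(x_0,x^*),1+|x^*|\}$. Then*

$$d(x_n,Tx_n)\le\frac{3600\,\Lambda^2R}{n},\quad n\ge1.\tag{3.13}$$

*The first $n$ steps use at most $1+\big(n+\log_2(4\Lambda)\big)\log_2(32\Lambda^2Rn^2)$ evaluations of $T$.*

*Proof.* (a) Suppose that $F(T)\ne\emptyset$, and define $R$ as in (b). Lemma 2.6(ii) and (2.4) give

$$d(x_n,x^*)\le(1-h_nt_n)d(x_{n-1},x^*)+h_nt_n\big(|x^*|+t_n\big).$$

By induction,

$$d(x_n,x^*)\le R,\qquad|x_n|\le2R.\tag{3.14}$$

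Conversely, suppose that $\{x_n\}$ is bounded. By Lemma 3.5, all blocks are finite. Let $\xi_k$ be the last iterate of block $k$, let $\xi_0=x_0$, and put $y_k=y(1,2^{-k})$. For $n$ in block $k$, repeated use of (3.7) gives

$$d(x_n,y_k)\le\Pi_n\,d(\xi_{k-1},y_k)+2^{-k},\tag{3.15}$$

where $\Pi_n$ is the product of $1-h_it_i$ over the indices $i\le n$ of that block. At the last index of the block, $\Pi_n\le e^{-3}$. Hence

$$(1-e^{-3})|y_k|\le|\xi_k|+|\xi_{k-1}|+1,$$

so $\{y_k\}$ is bounded. By Theorem 3.2, $F(T)\ne\emptyset$ and $y_k\to x^*$.

Put $\eta_k=2d(y_k,x^*)+2^{-k}$, so that $\eta_k\to0$. From (3.15),

$$d(x_n,x^*)\le\Pi_n\,d(\xi_{k-1},x^*)+\eta_k.$$

At the ends of the blocks, this gives $d(\xi_k,x^*)\le e^{-3}d(\xi_{k-1},x^*)+\eta_k$, and so $\xi_k\to x^*$. Since $\Pi_n\le1$, the whole sequence converges to $x^*$.

(b) In any trial, $\delta_j\le L\,d(z_j,z_{j-1})\le Lh\,\delta_{j-1}$ for $j\ge2$. So a trial with $h\le1/(2\Lambda)$ is never rejected, and

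$$h_n\ge1/(4\Lambda)\quad\text{for all }n.\tag{3.16}$$

Put $s_n=d(x_n,x_{n-1})/h_n$ for $n\ge1$, and put $s_0=r(x_0)$, which is at most $\Lambda R$. By (2.4) and (3.14), $d(w_n,x_{n-1})+h_nt_n^2\le3Rh_nt_n$. Lemma 2.6(i), (ii) then give

$$r(x_n)\le s_n+3Rt_n,\qquad s_n\le r(x_{n-1})+3Rt_n.\tag{3.17}$$

Since $t_{n-1}\le2t_n$ for $n\ge2$, it follows that

$$s_n\le s_{n-1}+9Rt_n,\quad n\ge1.\tag{3.18}$$

Call $n$ *regular* if $n\ge2$ and $(h_n,t_n)=(h_{n-1},t_{n-1})$. For such $n$, Lemma 2.6(iv) and (2.4) give $s_n\le(1-h_nt_n)s_{n-1}+2t_n^2$. By (3.16), this implies

$$s_n-8\Lambda t_n\le(1-h_nt_n)(s_{n-1}-8\Lambda t_n).\tag{3.19}$$

Consider a block with parameter $t$, and let $m$ be the index just before it. At the nonregular indices of the block, the values $h_n$ are distinct powers of $2$ in $[1/(4\Lambda),1]$. So there are at most $3+\log_2\Lambda\le3\Lambda$ such indices, and they contribute at most $2t\le1$ to $\sum h_nt$. The regular indices therefore contribute at least $2$.

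By (3.19), a regular step multiplies $\max\{s_n-8\Lambda t,0\}$ by at most $1-h_nt$. By (3.18), any other step increases it by at most $9Rt$. Since $R\ge1$, we obtain

$$\begin{aligned}s_n&\le s_m+35\Lambda Rt&&\text{throughout the block},\\ s_n&\le e^{-2}s_m+35\Lambda Rt&&\text{at its last index}.\end{aligned}$$

The bound $s_m\le100\Lambda Rt$ holds for the first block. It passes from each block to the next because $100e^{-2}+35<50$. Thus $s_n\le135\Lambda Rt_n$ for all $n\ge1$, and (3.17) gives $r(x_n)\le138\Lambda Rt_n$.

By (3.16), block $i$ has at most $12\Lambda2^i+1\le13\Lambda2^i$ indices. Summing over the blocks gives $n\le26\Lambda/t_n$, and (3.13) follows.

It remains to count evaluations. Block $i$ has at least $3\cdot2^i$ indices, so $t_n\ge1/(2n)$. By (3.9), (3.14), and $r(x_{n-1})\le\Lambda R$, every trial has $\delta_1\le2\Lambda^2R$. If a trial of step $n$ stops at $j\ge2$, then $t_n^2<\delta_{j-1}\le2^{2-j}\delta_1$. Hence every trial of step $n$ stops at some $j\le\log_2(32\Lambda^2Rn^2)$. Apart from the initial value $Tx_0$, such a trial costs $j$ new evaluations. By (3.16), at most $\log_2(4\Lambda)$ trials are ever rejected. This gives the stated count. □

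For Lipschitz mappings, the parameters may also be fixed in advance. In a Hilbert space with $o=0$, the next scheme is exactly (1.6).

**Theorem 3.7.** *Let $K$ be a nonempty closed convex subset of a Hadamard space with base point $o$. Let $T:K\to K$ be a Lipschitz pseudocontraction with $F(T)\ne\emptyset$. Let $\lambda_n,\theta_n,t_n\in(0,1]$ satisfy (1.5) and*

$$\varepsilon_n:=\frac{|\theta_n-\theta_{n-1}|}{\theta_n}+\frac{|t_n-t_{n-1}|}{t_n}=o(\lambda_n\theta_nt_n).\tag{3.20}$$

*Put $a_n=\lambda_n\theta_n/(1-\lambda_n)$. For any $x_1\in K$, the sequence*

$$x_{n+1}=(1-\lambda_n)W_{a_n,t_n}x_n\oplus\lambda_nTx_n\tag{3.21}$$

*converges strongly to the minimum-norm fixed point $x^*$.*

*Proof.* Put $h_n=\lambda_n/(1-\lambda_n)$, $\mu_n=h_n\theta_nt_n$, and $y_n=y(\theta_n,t_n)$. By (1.5), we have $a_n=h_n\theta_n\le1$, $\sum\mu_n=\infty$, and $h_n^2=o(\mu_n)$. By Theorem 3.2, $y_n\to x^*$.

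Proposition 3.4 with $h=1$ gives $y_n=J_1W_{\theta_n,t_n}y_n$. Since $J_1$ is nonexpansive,

$$\begin{aligned}\theta_nt_n\,d(y_n,y_{n-1})&\le d(W_{\theta_n,t_n}y_{n-1},W_{\theta_{n-1},t_{n-1}}y_{n-1})\\&\le\big(\theta_n|t_n-t_{n-1}|+|\theta_n-\theta_{n-1}|t_{n-1}\big)|y_{n-1}|.\end{aligned}$$

Hence $d(y_n,y_{n-1})\le\varepsilon_n(1+\varepsilon_n)|y_{n-1}|=o(\mu_n)$.

Let $L$ be a Lipschitz constant of $T$, and put $D_n=d(x_n,y_n)$. The sequence $\{y_n\}$ is bounded, and $r(x)\le(1+L)d(x,x^*)$ on $K$. So there is a constant $C$ with

$$d(x_{n+1},x_n)\le h_n\big(|x_n|+r(x_n)\big)\le Ch_n(1+D_n).$$

Therefore $x_{n+1}$ is an $(h_n,LCh_n(1+D_n))$-step from $W_{a_n,t_n}x_n$. By (3.7), for large $n$,

$$\begin{aligned}d(x_{n+1},y_n)&\le(1-\mu_n+LCh_n^2)D_n+LCh_n^2\\&\le(1-\mu_n/2)\,d(x_n,y_{n-1})+o(\mu_n).\end{aligned}$$

Lemma 2.5 gives $d(x_{n+1},y_n)\to0$, and so $x_n\to x^*$. □

*Remark 3.8.* The iteration of Theorem 3.6 does not use $L$ or $R$. In terms of the number $N$ of evaluations, (3.13) gives the residual $O(\log N/N)$. The dependence on $N$ is optimal up to the logarithm. Indeed, no deterministic method has a worst-case residual of smaller order than $1/N$, even for nonexpansive mappings in Hilbert space [29]. We do not know whether the logarithm can be removed in all Hadamard spaces, and we claim no improvement of the Hilbert space rates in [15, 16].

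*Remark 3.9.* Among real Banach spaces of dimension at least three, the conclusion of Theorem 3.2(a) holds only in Hilbert spaces. Write $a\perp q$ if $\|a+sq\|\ge\|a\|$ for all real $s$. In these dimensions, this relation is symmetric only in inner product spaces [30]. In any other space, choose unit vectors with $a\perp q$ but $q\not\perp a$. By the Hahn–Banach theorem, some functional $f$ of norm one has $f(a)=1$ and $f(q)=0$.

The mapping $Tx=q+f(x)a$ is nonexpansive on the whole space, and $F(T)=q+\mathbb Ra$. With $o=0$, the solution of (3.3) is $y_t=\frac{1-\beta}{1-\beta+\beta t}\,q$. It tends to $q$, which does not have minimum norm in $F(T)$.

## 4. Applications

Let $(\mathcal M,g)$ be a complete simply connected Riemannian manifold of nonpositive sectional curvature, modeled on a Hilbert space of finite or infinite dimension. Then $\mathcal M$ is a Hadamard space, each $\exp_x$ is a diffeomorphism, and $\langle a,b\rangle_x=g_x(\exp_x^{-1}a,\exp_x^{-1}b)$ (see [1, 31]). A vector field $A$ on $\mathcal M$ is *monotone* if

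$$g_x(Ax,\exp_x^{-1}y)+g_y(Ay,\exp_y^{-1}x)\le0,\quad\forall x,y\in\mathcal M.\tag{4.1}$$

**Theorem 4.1.** *Let $A$ be a continuous monotone vector field on $\mathcal M$ that has a zero, and let $o\in\mathcal M$. Put $K=\mathcal M$ and $Tx=\exp_x(-Ax)$. Then the path (3.3) and the iteration of Theorem 3.6 both converge strongly to the zero of $A$ nearest to $o$.*

*Proof.* The mapping $T$ is continuous, and its fixed points are the zeros of $A$. For this $T$, (4.1) is (1.2). Apply Theorems 3.2 and 3.6. □

**Example 4.2.** Let $A$ generate the rotations of the hyperbolic plane about a point $p$. Since $A$ is a Killing field, (4.1) holds with equality. For $x\ne p$, the triangle with vertices $p,x,Tx$ has a right angle at $x$, so $d(Tx,p)^2>d(x,p)^2+d(x,Tx)^2$. Thus (1.3) fails for $y=p$. Also, $d(x,Tx)=\sinh d(x,p)$, so $T$ is not Lipschitz. Theorem 4.1 nevertheless applies.

**Example 4.3.** Let $X$ be any Hadamard space, let $p\in X$, and put $\rho=d(\cdot,p)$. Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\gamma(s)\le s$. Define $Tx$ as the point of $[x,p]$ at distance $\gamma(\rho(x))$ from $x$.

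Lemma 2.2(ii) gives $\langle p,y\rangle_x\ge\rho(x)(\rho(x)-\rho(y))$. Hence

$$\langle Tx,y\rangle_x+\langle Ty,x\rangle_y\ge\big(\gamma(\rho(x))-\gamma(\rho(y))\big)\big(\rho(x)-\rho(y)\big)\ge0.$$

So $T$ is a continuous pseudocontraction, and Theorems 3.2 and 3.6(a) apply. For $\gamma(s)=\sqrt{\max\{s-1,0\}}$, the fixed point set is the closed unit ball about $p$. This mapping is not Lipschitz unless that ball is all of $X$.

*Remark 4.4.* Theorem 3.2 contains Theorem ZSA1. It replaces Hilbert spaces by arbitrary Hadamard spaces, and continuity by continuity along geodesics. For $o\in K$, equation (3.3) is a reparametrization of Browder's path, so the theorem also extends Kirk's result [17] from nonexpansive mappings to these pseudocontractions. Theorem 3.7 contains Theorem ZSA2 and does not require $\{\theta_n\}$ to be monotone or to tend to zero. Theorem 3.6 reaches the same limit for every continuous pseudocontraction with a fixed point, using adaptive step sizes in place of the Lipschitz condition.
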